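# Regularized Gauss-Newton Finds Global Minimizers of Two-Layer Networks at Data-Independent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for the generalized Gauss-Newton (GGN) method on neural networks usually require the tangent kernel to stay close to its initial value. An explicit penalty on the weights destroys this property. We show that, with a suitable self-concordant regularizer, GGN nevertheless reaches the global minimum of the regularized objective, in a number of steps that depends neither on the conditioning of the data nor on the regularization strength. For ReLU networks with $n$ neurons and $m$ samples, $O(\sqrt{mn}\log(mn/\epsilon))$ undamped steps on the weights, after a label-free centering phase, give an $\epsilon$-minimizer among networks with the initial activation patterns. At sufficient width, this minimum is the weight decay optimum over networks of all widths. For bilinear networks, which include quadratic activations at width twice the input dimension, GGN with a tuning-free learning rate converges linearly to the unique global minimizer from every point of the regularizer's domain. Both results hold for arbitrary training data.

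## 1. Introduction

The main reason to pay for a second-order method is that its speed should not depend on how the problem is conditioned. For convex problems, the theory of self-concordant functions makes this precise [1, 2]. For neural networks (NNs), the usual second-order method is the generalized Gauss-Newton (GGN) method [3]. It discards the part of the Hessian that comes from the nonlinearity of the network, and it has no comparable theory.

Most analyses of GGN and related methods work near the initialization, where an overparameterized NN is governed by its neural tangent kernel (NTK) [4, 5, 6], or in an infinite-width limit [7]. Their rates can be independent of the smallest NTK eigenvalue, but the width or output scale required in [4, 5, 6] is not. The mean-field result of [8] assumes that the dynamics do not blow up. Convergence outside the kernel regime is described in [9] as largely open.

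Explicit regularization forces one out of that regime. Wei et al. [10] showed that the global minimizer of a regularized objective can need far fewer samples than the NTK, and proved a polynomial rate for a noisy gradient flow at infinite width. Adeoye, Petersen and Bemporad [11], building on [12], proposed to train two-layer NNs by GGN with a self-concordant regularizer, which also determines the learning rate. Their theorem bounds a squared output error by $1+\epsilon$ near the initialization, under conditions on the trajectory. It leaves open whether the method minimizes the regularized objective, and whether self-concordance of the regularizer alone can control a nonconvex network.

In this paper, we answer both questions for two classes of networks.

- For **piecewise-linear activations**, undamped GGN with a geometrically decreasing smoothing parameter has the iteration complexity of an interior-point method (Theorem 1).
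- For **bilinear networks**, GGN with a fixed regularizer and a learning rate of the form used in [11] converges globally and linearly (Theorem 2).

Neither result uses an eigenvalue bound, a restricted isometry property, or a small residual. To our knowledge, they are the first guarantees that GGN globally minimizes an explicitly regularized NN objective, outside the kernel regime, on arbitrary data.

The convex structure behind both classes is known. Pilanci and Ergen [13] wrote regularized ReLU training as a convex program over activation patterns, and Wang et al. [14] related its subsampled versions to stationary points. Weight decay on a matrix product induces the nuclear norm, and sufficiently wide factorizations have benign landscapes [15, 16]. Convergence rates in the factorized variables, such as those of [17, 18, 19], depend on smoothness or conditioning constants of the loss.

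What we add concerns GGN run on the nonconvex weights. Two obstacles appear there. The discarded curvature is as large as the curvature of the regularizer. Also, the linearization error of a step is amplified by a loss that can be arbitrarily stiff. We bound the discarded curvature through the gradient of the regularizer, and we evaluate the loss only at linearized outputs. The proof of Theorem 1 adapts the conic-hull barrier of [1] and proximal path following [20]. Measuring nonlinearity in parameter space goes back to Deuflhard and Heindl [21].

The results have three limitations. They do not cover general smooth activations such as SiLU. In Theorem 1 the regularizer preserves the activation patterns, and the width needed for the global optimum can be exponential in the input dimension. Some such cost is expected, since that problem is NP-hard [22]. In Theorem 2 the rate is linear for the smoothed objective, but polynomial in the accuracy for the unsmoothed one.

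### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{\rm nuc}$ for the nuclear norm. For a convex function $g$ with $\nabla^2g(\theta)\succ0$, the local norm is $\|d\|_\theta\triangleq\langle\nabla^2g(\theta)d,d\rangle^{1/2}$, and $\|\cdot\|_\theta^*$ is its dual. We call $g$ *$M_g$-self-concordant* if it is closed, has an open domain, and satisfies $|\nabla^3g(\theta)[d,d,d]|\le M_g\|d\|_\theta^3$. This is the case $\nu=3$ of the generalized self-concordance used in [11].

## 2. GGN for Learning Neural Networks

Let $x_1,\dots,x_m\in\mathbb R^{n_0}$ be the training inputs, and let $\Phi(\theta)\in\mathbb R^m$ collect the outputs of the NN on them. We consider

$$\min_\theta\ \mathcal L_\mu(\theta)\triangleq\hat R(\Phi(\theta))+g_\mu(\theta),\tag{1}$$

where $g_\mu$ smooths a penalty of strength $\tau>0$, and $\mu>0$ is the smoothing parameter. We make one assumption on the risk, and none on the data.

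**R.1** The empirical risk $\hat R:\mathbb R^m\to[0,\infty)$ is convex.

With $J_t$ the Jacobian of $\Phi$ at $\theta_t$, the regularized GGN iteration is

$$\theta_{t+1}=\theta_t+\alpha_td_t,\qquad d_t\triangleq\arg\min_d\Big\{\hat R(\Phi(\theta_t)+J_td)+\langle\nabla g_\mu(\theta_t),d\rangle+\tfrac12\|d\|_{\theta_t}^2\Big\}.\tag{2}$$

For the squared loss, with gradient $e_t$ and Hessian $Q$, this is exactly the direction of [11]:

$$d_t=-\big(J_t^\top QJ_t+\nabla^2g_\mu(\theta_t)\big)^{-1}\big(J_t^\top e_t+\nabla g_\mu(\theta_t)\big).$$

For other losses, (2) keeps the loss exact and linearizes only the network.

### 2.1. Regularized GGN for Piecewise-Linear Networks

**A.1** The network is $\Phi(x;\theta)=\sum_{j=1}^nv_j\varrho(\langle u_j,x\rangle)$, where $\varrho$ is continuous and piecewise linear with finitely many pieces.

The objective we want to minimize is

$$\bar{\mathcal L}(\theta)\triangleq\hat R(\Phi(\theta))+\tau\|v\|_1\quad\text{subject to }\|u_j\|\le1.\tag{3}$$

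Let $\bar{\mathcal L}^*$ be its infimum over all widths. By compactness of the unit ball and Carathéodory's theorem, it is attained with at most $m+1$ neurons. For ReLU, rescaling each neuron shows that (3) is equivalent to training with weight decay $\frac\tau2\|\theta\|^2$. We assume $\hat R(0)>0$, since otherwise the zero network is optimal.

**The regularizer.** Take $n$ even. Choose initial inner weights $u_j^0$ in the open unit ball, with no pre-activation of a nonzero input at a breakpoint of $\varrho$. They come in pairs $u_{j+n/2}^0=u_j^0$, with signs $s_j=1$ and $s_{j+n/2}=-1$.

The requirement that each $\langle u,x_i\rangle$ stay in the same linear piece as $\langle u_j^0,x_i\rangle$ consists of at most $2m$ affine inequalities $\ell_{ji}(u)>0$. We scale them so that $\max_{\|u\|\le1}\ell_{ji}(u)=1$. Together with $\|u\|<1$, they define the *cell* $C_j$. Set

$$\vartheta\triangleq2m+1,\qquad c\triangleq64\vartheta,\qquad\beta\triangleq n(c+\vartheta),$$

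$$b_j(u)\triangleq-\log(1-\|u\|^2)-\sum_i\log\ell_{ji}(u),$$

$$g_\mu(\theta)\triangleq\tau\|v\|_1+\mu\sum_{j=1}^n\big(b_j(u_j)-c\log(s_jv_j)\big).\tag{4}$$

The function (4) is convex in $\theta$ and self-concordant with $M_g=2/\sqrt\mu$.

**The schedule.** First, center each inner weight in its cell. Apply damped Newton steps to $b_j$, starting from $u_j^0$, until $\|\nabla b_j(u_j)\|_{u_j}^*\le1/(16\sqrt n)$. This phase does not use the labels. Then define

$$\mu_0\triangleq128\hat R(0),\qquad\mu_t\triangleq\mu_0\Big(1+\frac1{16\sqrt\beta}\Big)^{-t}.\tag{5}$$

Let $\theta_0$ consist of the centered inner weights and $v_j=s_jc\mu_0/\tau$. Run (2) with $\mu=\mu_t$ and $\alpha_t=1$.

If training stops after step $t$, return the network $\hat\theta_t$ with outer weights $v_{t+1}$ and inner weights

$$\hat u_j\triangleq u_{t,j}+\frac{v_{t,j}}{v_{t+1,j}}(u_{t+1,j}-u_{t,j}).$$

This rescales the last inner update by less than two percent. It is not fed back into the iteration.

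### 2.2. Regularized GGN for Bilinear Networks

**A.2** The outputs are $\Phi(\theta)=\mathcal A(VU)$, where $\theta=(V,U)$ and $\mathcal A$ is any linear map. The matrices $V$ and $U$ are block diagonal with compatible blocks, possibly a single one. Each block of $V$ has at least as many columns as rows.

Examples are given in Section 4. Let $r$ be the number of rows of $V$. The objective we want to minimize is now

$$\bar{\mathcal L}(\theta)\triangleq\hat R(\Phi(\theta))+\tfrac\tau2\|\theta\|^2,\qquad\bar{\mathcal L}^*\triangleq\min_\theta\bar{\mathcal L}(\theta)=\min_Z\big\{\hat R(\mathcal AZ)+\tau\|Z\|_{\rm nuc}\big\}.$$

Fix a block-diagonal matrix $\Xi$ of the same shape as $V$, with $\Xi\Xi^\top=I$. Write $S(V)\triangleq\frac12(V\Xi^\top+\Xi V^\top)$ and $\sigma\triangleq\sqrt{\mu/\tau}$. We smooth weight decay by

$$g_\mu(\theta)\triangleq\tfrac\tau2\|\theta\|^2-\mu\log\det\big(S(V)/\sigma-I\big),\tag{6}$$

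with domain $S(V)\succ\sigma I$. Again $g_\mu$ is convex and $M_g=2/\sqrt\mu$.

The learning rate of [11] is $\bar\alpha_t/(1+M_g\eta_t)$, where $\eta_t\triangleq\|\nabla g_\mu(\theta_t)\|_{\theta_t}^*$ and $\bar\alpha_t\in(0,1]$ is left to the user. We take the member of this family given by

$$\alpha_t\triangleq\frac1{5\,(1+M_g\eta_t+M_g\|d_t\|_{\theta_t})}.\tag{7}$$

## 3. Theoretical Results

The proofs are in Appendix B. For the first theorem, let $\bar{\mathcal L}_C$ be the infimum of (3) over networks of any width whose inner weights lie in the closures of $C_1,\dots,C_n$. Let $\gamma$ be the smallest of the numbers $\ell_{ji}(u_j^0)$ and $1-\|u_j^0\|^2$.

**Theorem 1.** *Suppose that R.1 and A.1 hold. For every data set and every $\tau>0$, the method of Section 2.1 has the following properties.*

**P.1** *Centering takes $O(1+m\log(1/\gamma)+\log\log(4n))$ steps, performed in parallel over the neurons. All GGN iterates and all $\hat\theta_t$ lie in the domain of (4), and*

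$$\bar{\mathcal L}(\hat\theta_t)-\bar{\mathcal L}_C\le2\beta\mu_t\le256\,\beta\,\hat R(0)\exp\Big(-\frac t{17\sqrt\beta}\Big).$$

*In particular, the gap is at most $\epsilon\hat R(0)$ after $O(\sqrt{mn}\log(mn/\epsilon))$ steps, for any $\epsilon\in(0,1)$.*

**P.2** *If $\mu_t$ is held at its current value $\mu$ from some step on, then $\|d_{t+1}\|_{\theta_{t+1}}\le0.35\,\|d_t\|_{\theta_t}$ from that step on, and $\theta_t$ converges linearly to a global minimizer of $\mathcal L_\mu$.*

**P.3** *If the closed cells contain the inner weights of some optimal network, then $\bar{\mathcal L}_C=\bar{\mathcal L}^*$. For ReLU, draw the $n/2$ initial vectors independently and uniformly from the sphere of radius $1/2$, and let $\pi_*>0$ be the smallest probability of a cell. If*

$$n\ge\frac2{\pi_*}\log\frac{m+1}{\delta_0},\qquad\delta_0\in(0,1/2),$$

*then with probability at least $1-2\delta_0$ we have $\bar{\mathcal L}_C=\bar{\mathcal L}^*$ and $\gamma\ge\delta_0/(mn\sqrt{n_0})$.*

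The geometry of the data thus affects how wide the network must be. At a given width, it does not affect the bound on the number of GGN steps.

**Theorem 2.** *Suppose that R.1 and A.2 hold. Fix $\tau,\mu>0$ and any $\theta_0$ in the domain of (6), and set*

$$\Gamma\triangleq\big(g_\mu(\theta_0)+\min\mathcal L_\mu\big)/\mu.$$

*Then iteration (2) with the learning rate (7) has the following properties.*

**Q.1** *The objective $\mathcal L_\mu$ has a unique minimizer $\theta^*$, and the iterates stay in its domain. There is an absolute constant $C$ such that, for every $\epsilon\in(0,1)$,*

$$\|\theta_t-\theta^*\|\le\epsilon\sigma\qquad\text{whenever}\qquad t\ge C\big(\Gamma^3+\Gamma^{3/2}\log(1/\epsilon)\big).$$

**Q.2** *The limit satisfies $\bar{\mathcal L}(\theta^*)\le\bar{\mathcal L}^*+\frac32r\mu$.*

**Q.3** *For $\theta_0=(2\sigma\Xi,0)$, we have $\Gamma\le6r+\frac32\bar{\mathcal L}^*/\mu$.*

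Suppose that $\bar{\mathcal L}^*>0$, and let $\mu$ be within a constant factor of $\epsilon_0\bar{\mathcal L}^*/r$ for some $\epsilon_0\in(0,1)$. Then $\theta^*$ is optimal for weight decay up to a factor $1+O(\epsilon_0)$, and Q.3 gives $\Gamma=O(r/\epsilon_0)$. The rate in Q.1 then depends only on $r/\epsilon_0$. It does not depend on the sample size, the width, the loss, the map $\mathcal A$, or $\tau$.

**Remark 1.** Theorem 2 explains why $\eta_t$ belongs in the learning rate. The Hessian term that GGN discards is linear in the gradient of the loss. The optimality condition of (2) ties that gradient, taken at the linearized outputs, to $\nabla g_\mu$. The resulting curvature is at most $\frac12M_g(\eta_t+\|d_t\|_{\theta_t})$ times $\nabla^2g_\mu(\theta_t)$; see (12). In Theorem 1, the large coefficient $c$ makes the corresponding ratio a small constant, so no damping is needed.

## 4. Examples and Discussion

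**ReLU networks in fixed dimension.** There are at most $2m^{n_0-1}$ cells [23], so one pair per cell gives $n\le4m^{n_0-1}$. The Hessian of (4) is block diagonal. For the squared loss, the Woodbury identity therefore computes a step in $n\cdot\mathrm{poly}(m,n_0)$ operations. For fixed $n_0$, GGN solves the weight decay problem in a number of arithmetic operations polynomial in $m$, $\log(1/\gamma)$ and $\log(1/\epsilon)$. Its step count matches that of a standard barrier method applied to the convex program of [13].

**Networks satisfying A.2.** A quadratic-activation network with fixed output signs can be written as

$$\sum_{j=1}^n\big(\langle w_j,x\rangle^2-\langle w_j',x\rangle^2\big)=2x^\top VUx.$$

Here $V$ has columns $(w_j+w_j')/\sqrt2$ and $U$ has rows $(w_j-w_j')^\top/\sqrt2$. This change of variables is orthogonal, so it preserves weight decay and the GGN iteration. Theorem 2 applies with $2n_0$ neurons, for any number of samples.

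Diagonal $V$ gives the networks $\sum_jv_j\chi_j(x)\langle u_j,x\rangle$ with arbitrary fixed gates $\chi_j$. Two-layer linear networks, matrix sensing and matrix completion are covered when the inner dimension is at least $r$.

**Comparison with gradient descent.** Take scalar weights, $\hat R=\frac12(VU-1)^2$ and $\mu=\tau$. With the initialization of Q.3, $\Gamma$ stays bounded as $\tau\to0$. At $\theta^*$, the Hessian is $J^\top J+O(\tau)$, by the bounds on $Y^*$ and $W$ in Appendix B.2. The matrix $J^\top J$ has rank one and norm at least one. Gradient descent with a fixed stable step therefore has asymptotic contraction factor at least $1-O(\tau)$, while the GGN rate is uniform in $\tau$.

**The choice of regularizer matters.** Consider a $C^2$ activation with $\varrho(0)=0$, the squared loss, and labels with $\sum_iy_ix_i=0$, as for XOR. Near the origin, $\hat R(\Phi(\theta))\ge\hat R(0)-O(\|\theta\|^3)$. The smoothed $\ell_1$ penalty in the experiments of [11] grows quadratically there. The origin is thus a strict local minimizer at every width and for every $\tau>0$. It is not global for small $\tau$ if some network has lower risk than the zero network. No analogue of Q.1 can hold for that penalty.

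## 5. Conclusion

For piecewise-linear and bilinear two-layer networks, a self-concordant regularizer controls both the curvature that GGN discards and the error of its linearization. This gives global convergence at data-independent rates without stability of the tangent kernel. It remains open whether a similar theory exists for general smooth activations, and whether the activation patterns in Theorem 1 can be allowed to change.

## References

1. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
2. Y. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.
3. N. Schraudolph. Fast curvature matrix-vector products for second-order gradient descent. *Neural Computation*, 2002.
4. T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675.
5. G. Zhang, J. Martens and R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.
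6. S. Cayci. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031.
7. K. Riedl, K. Spiliopoulos and J. Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352.
8. M. Arbel, R. Menegaux and P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.
9. S. Jiang, A. Voronin, E. Cyr and B. Southworth. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162.
10. C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
11. A. Adeoye, P. Petersen and A. Bemporad. Regularized Gauss-Newton for optimizing overparameterized neural networks. arXiv:2404.14875.
12. A. Adeoye and A. Bemporad. SCORE: approximating curvature information under self-concordant regularization. arXiv:2112.07344.
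13. M. Pilanci and T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
14. Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022.
15. S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 2005.
16. B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.
17. G. Zhang, S. Fattahi and R. Zhang. Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification. *JMLR*, 2023.
18. I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
19. S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
20. Q. Tran-Dinh, A. Kyrillidis and V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.*, 2014.
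21. P. Deuflhard and G. Heindl. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.*, 1979.
22. Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972.
23. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.

## A. Preliminary results

### A.1. Useful results on self-concordance

We use the following facts from [2, Chapter 5]. Let $G$ be $2$-self-concordant with $\nabla^2G\succ0$, and let $s=\|h\|_\theta$.

**S.1** If $s<1$, then $\theta+h\in\operatorname{dom}G$ and

$$(1-s)\|\cdot\|_\theta\le\|\cdot\|_{\theta+h}\le\frac{\|\cdot\|_\theta}{1-s},\qquad\|\nabla G(\theta+h)-\nabla G(\theta)-\nabla^2G(\theta)h\|_\theta^*\le\frac{s^2}{1-s}.$$

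**S.2** The quantity $G(\theta+h)-G(\theta)-\langle\nabla G(\theta),h\rangle$ is at least $s-\log(1+s)$. For $s\le\frac12$, it is at most $-s-\log(1-s)\le s^2$.

**S.3** Let $\eta=\|\nabla G(\theta)\|_\theta^*$. A Newton step with learning rate $1/(1+\eta)$ decreases $G$ by at least $\eta-\log(1+\eta)$. The next value of $\eta$ is at most $2\eta^2$.

**S.4** The functions $-\log\ell$ for affine $\ell$, $-\log(1-\|u\|^2)$, and $-\log\det$ on $r\times r$ positive definite matrices are $2$-self-concordant. They satisfy $\langle\nabla G,h\rangle^2\le k\langle\nabla^2G\,h,h\rangle$ with $k=1$, $1$ and $r$, respectively. These properties are preserved by affine substitutions and by sums, with the constants $k$ adding.

### A.2. The GGN step in lifted form

In both proofs we write $\mathcal L_\mu/\mu=F(P(\theta))+G(\theta)$. Here $F$ is finite and convex, $P$ is a quadratic map independent of the data, and $G$ is $2$-self-concordant. From now on, local norms refer to $H\triangleq\nabla^2G(\theta)$.

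Let $d$ be the GGN direction at $\theta$, and set

$$\delta\triangleq\|d\|_\theta,\qquad Z\triangleq P(\theta)+DP(\theta)d.$$

The optimality condition of (2) provides a multiplier $Y$ with

$$-Y\in\partial F(Z),\qquad DP(\theta)^\top Y=\nabla G(\theta)+Hd.\tag{8}$$

**Lemma 1.** *If $-Y'\in\partial F(P(\theta)+DP(\theta)w)$, then*

$$\delta\le\|w\|_\theta+\|DP(\theta)^\top Y'-\nabla G(\theta)\|_\theta^*.$$

*Proof.* Let $l=H^{-1}(DP(\theta)^\top Y'-\nabla G(\theta))$. Monotonicity of $\partial F$ and (8) give $\langle H(d-l),d-w\rangle\le0$. Equivalently, $\|d-\frac12(l+w)\|_\theta\le\frac12\|l-w\|_\theta$. Hence $\delta\le\|l\|_\theta+\|w\|_\theta$. ∎

## B. Proofs of the main results

### B.1. Piecewise-linear networks

Write $a_j=s_jv_j>0$ and $P(\theta)=(a_j,a_ju_j)_{j\le n}$. On its closed cell, the activation of a neuron is affine in $u_j$. Hence $\Phi=\mathcal AP$ for a linear map $\mathcal A$. We take

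$$F\big((a_j,z_j)_j\big)=\frac1\mu\Big(\hat R\big(\mathcal A(a_j,z_j)_j\big)+\tau\sum_ja_j\Big),\qquad G(\theta)=\sum_j\big(b_j(u_j)-c\log a_j\big).$$

Moving the linear term $\tau\sum_ja_j$ into $F$ does not change (2). By S.4, $\|\nabla G\|_\theta^*\le\sqrt\beta$.

For a single neuron we drop the index $j$, and write $(d_a,d_u)$ and $(y_a,y_z)$ for its components of $d$ and $Y$. Its contribution to $\delta^2$ is $c\,d_a^2/a^2+\|d_u\|_u^2$. Condition (8) reads

$$y_a+\langle y_z,u\rangle=-\frac ca\Big(1-\frac{d_a}a\Big),\qquad ay_z=\chi\triangleq\nabla b(u)+\nabla^2b(u)d_u.\tag{9}$$

If $\delta\le\frac18$, then

$$|d_a|/a\le\tfrac1{64},\qquad\|\chi\|_u^*\le\sqrt\vartheta+\tfrac18\le\tfrac9{64}\sqrt c.\tag{10}$$

**Lemma 2.** *Suppose that $\delta\le\frac18$ and $\zeta\ge0$. Then $\theta'=\theta+d$ lies in the domain. The GGN direction at $\theta'$, for the smoothing parameter $\mu/(1+\zeta)$, has local norm*

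$$\delta'\le0.35\,(1+\zeta)\,\delta+\zeta\sqrt\beta.$$

*Proof.* The first claim is S.1. Passing from $\theta$ to $\theta'$ increases local norms and their duals by a factor of at most $\frac87$.

The new smoothing parameter replaces $F$ by $(1+\zeta)F$, which has the subgradient $-(1+\zeta)Y$ at $Z$. We apply Lemma 1 at $\theta'$ with this subgradient.

For each neuron, $P(\theta')-Z=(0,d_ad_u)$. Thus $Z=P(\theta')+DP(\theta')w$ with $w=(0,-d_ad_u/(a+d_a))$. By (10),

$$\|w\|_{\theta'}\le\tfrac87\cdot\tfrac1{63}\,\delta\le0.02\,\delta.$$

Next, (8) gives

$$DP(\theta')^\top Y-\nabla G(\theta')=\big(DP(\theta')-DP(\theta)\big)^\top Y-\big(\nabla G(\theta')-\nabla G(\theta)-Hd\big).$$

By S.1, the last bracket has dual norm at most $\delta/7$ at $\theta$. By (9), the first term has the component $\frac1a(\langle\chi,d_u\rangle,\,d_a\chi)$ for each neuron. The squared dual norm of this component at $\theta$ is

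$$\frac{\langle\chi,d_u\rangle^2}c+\frac{d_a^2}{a^2}(\|\chi\|_u^*)^2\le\frac{(\|\chi\|_u^*)^2}c\Big(\|d_u\|_u^2+c\,\frac{d_a^2}{a^2}\Big).$$

Summing over the neurons and using (10), we obtain

$$\|DP(\theta')^\top Y-\nabla G(\theta')\|_{\theta'}^*\le\tfrac87\big(\tfrac9{64}+\tfrac17\big)\delta\le0.33\,\delta.$$

With $(1+\zeta)Y$ in place of $Y$, the bound becomes $0.33(1+\zeta)\delta+\zeta\sqrt\beta$. Lemma 1 completes the proof. ∎

The next lemma shows that a short step certifies near-optimality.

**Lemma 3.** *If $\delta\le\frac18$, then $\mu F(Z)\le\bar{\mathcal L}_C+2\beta\mu$.*

*Proof.* Fix a neuron and a point $u'$ in its closed cell, and put $h=u'-u$. We bound the contribution of each term of $b$ to $\langle\chi,h\rangle$.

For a term $-\log\ell$, let $e=\langle\nabla\ell,d_u\rangle/\ell(u)$, so that $|e|\le\delta$. The contribution is $(1-e)(1-\ell(u')/\ell(u))\le\frac98$.

For the ball term, let $\phi=1-\|u\|^2$ and $e=2\langle u,d_u\rangle/\phi$. Then $e^2+2\|d_u\|^2/\phi\le\delta^2$. Since $\|u'\|\le1$, we also have $2\langle u,h\rangle\le\phi-\|h\|^2$. The contribution is

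$$\frac{2(1+e)\langle u,h\rangle+2\langle d_u,h\rangle}\phi\le1+e+\frac{\|d_u\|^2}{(1+e)\phi}\le2.$$

Hence $\langle\chi,h\rangle\le2\vartheta$. By (9) and (10),

$$y_a+\langle y_z,u'\rangle=\frac1a\Big(\langle\chi,h\rangle-c\Big(1-\frac{d_a}a\Big)\Big)\le0.$$

Now take any network $\theta'$ admitted in the definition of $\bar{\mathcal L}_C$. Assign each of its neurons $(v',u')$ to an index $j$ with matching cell and sign. Let $Z'_j$ be the sum of $|v'|(1,u')$ over the neurons assigned to $j$. Then $\bar{\mathcal L}(\theta')=\mu F(Z')$, and the last display gives $\langle Y,Z'\rangle\le0$. By convexity,

$$F(Z')\ge F(Z)-\langle Y,Z'-Z\rangle\ge F(Z)+\langle Y,Z\rangle.$$

Finally, $P(\theta)=DP(\theta)\bar a$ for $\bar a=(a_j,0)_j$, and $\|\bar a\|_\theta=\sqrt{nc}\le\sqrt\beta$. By (8),

$$|\langle Y,Z\rangle|=|\langle\nabla G+Hd,\bar a+d\rangle|\le(\sqrt\beta+\tfrac18)^2\le2\beta.\qquad∎$$

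**Proof of Theorem 1.** We have $b_j\ge0$ and $b_j(u_j^0)\le\vartheta\log(1/\gamma)$. By S.3, each centering step decreases $b_j$ by an absolute constant until the decrement is at most $\frac14$. After that, convergence is quadratic. This gives the centering bound.

The two members of a pair are centered identically, so $\Phi(\theta_0)=0$. The derivative of $g_{\mu_0}/\mu_0$ with respect to $a_j$ is $\tau/\mu_0-c/a_j=0$. Its full gradient therefore has dual norm at most $\frac1{16}$. The objective in (2), divided by $\mu_0$, is $1$-strongly convex in the local norm. Comparing its values at $0$ and at $d_0$, and using $\hat R\ge0$, gives

$$\delta_{t=0}^2-\tfrac1{16}\delta_{t=0}\le\hat R(0)/\mu_0=\tfrac1{128}.$$

So the first step has local norm at most $\frac18$. If $\delta_t\le\frac18$, then Lemma 2 with $\zeta=1/(16\sqrt\beta)$ gives

$$\delta_{t+1}\le0.35\cdot\tfrac{17}{16}\cdot\tfrac18+\tfrac1{16}<\tfrac18.$$

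By induction, $\delta_t\le\frac18$ for all $t$.

The returned network satisfies $P(\hat\theta_t)=Z_t$, and it lies in the domain by (10) and S.1. Lemma 3 gives the first inequality of P.1. The second follows from (5) and $\log(1+\zeta)\ge\zeta/(1+\zeta)\ge1/(17\sqrt\beta)$.

For P.2, apply Lemma 2 with $\zeta=0$. The remaining steps satisfy $\sum_t\delta_t<0.2$. By S.1, their total length is less than $0.25$ in the local norm at the first of these iterates. Hence $\theta_t$ converges linearly to a point $\theta_\infty$ of the domain.

The map $DP$ is invertible on the domain, so $Y_t$ converges by (8). Since $\partial F$ has a closed graph, $\theta_\infty$ is stationary. In the coordinates $(a,z)=(a,au)$, the term of $G$ belonging to a neuron with $k\le2m$ affine constraints equals

$$-\log(a^2-\|z\|^2)-\sum_{i=1}^k\log\big(a\,\ell_i(z/a)\big)-(c-k-2)\log a.$$

This function is convex, because each $a\,\ell_i(z/a)$ is linear. Thus $\mathcal L_\mu$ is convex in these coordinates, and $\theta_\infty$ is a global minimizer.

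The first claim of P.3 follows from the definition of $\bar{\mathcal L}_C$. For ReLU, the closed cells cover the unit ball, so at most $m+1$ cells contain the inner weights of an optimal network. The probability of missing one of them is at most $(m+1)e^{-n\pi_*/2}\le\delta_0$. For a fixed unit vector $x$, we have $\Pr(|\langle u_j^0,x\rangle|\le s)\le2s\sqrt{n_0}$. A union bound over at most $mn/2$ pairs gives the bound on $\gamma$. ∎

### B.2. Bilinear networks

The GGN iteration is invariant under rescaling the parameters and the objective. We measure the weights in units of $\sigma$, and take

$$P(\theta)=VU,\qquad F(Z)=\hat R(\sigma^2\mathcal AZ)/\mu\ge0,\qquad G(\theta)=\tfrac12\|\theta\|^2-\log\det(S-I),$$

where $S=S(V)\succ I$. With $\eta=\|\nabla G\|_\theta^*$, the learning rate becomes $\alpha=1/(5(1+2\eta+2\delta))$.

We have $\|S\|\le\|V\|$, and $\frac14s^2-\log(s-1)\ge\frac14s^2-s+2\ge1$ for $s>1$. Moreover, $H\succeq I$, and $H$ is the identity on the variable $U$. With S.4, these facts give

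$$G(\theta)\ge\tfrac14\|\theta\|^2+r,\qquad\|U\|\le\eta\le\|\theta\|+\sqrt r.\tag{11}$$

In particular, a minimizer $\theta^*$ exists. Write $Z^*=P(\theta^*)$ and $\mathcal F^*=F(Z^*)+G(\theta^*)$, so that $\Gamma=G(\theta_0)+\mathcal F^*$. At $\theta^*$ the GGN direction is zero, and (8) holds with a multiplier $Y^*$.

Put $W=(S-I)^{-1}$ and $\tilde W=W-W\,S(d_V)\,W$. Since $\|W^{1/2}S(d_V)W^{1/2}\|\le\delta$, we have $\tilde W\succeq(1-\delta)W$. Also, $S\succ I$ implies $\|V^\top a\|\ge\|a\|$ for all $a$. Condition (8) therefore gives

$$V^\top Y=U+d_U,\qquad YU^\top=V+d_V-\tilde W\Xi,\qquad\|Y\|_{\rm op}\le\|U\|+\delta.\tag{12}$$

For short steps, the barrier forces a much stronger bound on $Y$.

**Lemma 4.** *If $\delta\le\frac12$, then*

$$\|Y\|_{\rm op}\le1+2\delta^2-\frac1{6\|\theta\|^2}.$$

*Proof.* Let $s=\|Y\|_{\rm op}$. Since $\|\theta\|>1$, we may assume $s\ge\frac12$. Take unit vectors with $Yb=sa$ and $Y^\top a=sb$. Set

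$$\xi=\Xi^\top a,\qquad p=a^\top Sa>1,\qquad q=\xi^\top Ub.$$

Evaluate the first identity of (12) between $\xi$ and $b$, and the second between $a$ and $\xi$. This gives

$$sp=q+e_1,\qquad sq=p+e_2-a^\top\tilde Wa,$$

where $|e_1|\le\|d_U\|$ and $|e_2|\le\|d_V\|$. The first equation shows that $q>0$. We have

$$a^\top\tilde Wa\ge\tfrac12a^\top Wa\ge\frac1{2p},\qquad|e_1|+|e_2|\le\sqrt2\,\delta\le2p\delta^2+\frac1{4p}.$$

Adding the two equations yields $(s-1)(p+q)\le2p\delta^2-1/(4p)$. Divide by $p+q$, and use $4p(p+q)\le4\sqrt2\|\theta\|^2\le6\|\theta\|^2$. ∎

**Lemma 5.** *Let $\Lambda_Y=G-\langle Y,P(\cdot)\rangle$. If $\delta\le\frac12$ and $\theta+h$ lies in the domain, then*

$$\Lambda_Y(\theta)-\Lambda_Y(\theta+h)\le\delta\|h\|-\frac{\|h\|^2}{12\|\theta\|^2}+\delta^2\big(\|h\|^2+1\big).$$

*Proof.* By (8), $\nabla\Lambda_Y(\theta)=-Hd$. Let $s=\|W^{1/2}S(h_V)W^{1/2}\|$, so that $\langle Hd,h\rangle\le\delta\|h\|+\delta s$. Expand the quadratic terms exactly, and apply S.2 to the log-determinant:

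$$\Lambda_Y(\theta+h)-\Lambda_Y(\theta)\ge-\delta\|h\|-\delta s+\tfrac12\|h\|^2-\langle Y,h_Vh_U\rangle+s-\log(1+s).$$

Now $\langle Y,h_Vh_U\rangle\le\frac12\|Y\|_{\rm op}\|h\|^2$, which Lemma 4 bounds. For all $s\ge0$, we also have $\delta s-s+\log(1+s)\le-\delta-\log(1-\delta)\le\delta^2$. ∎

The objective need not decrease along the iterates, because $F$ can be arbitrarily steep. We therefore evaluate $F$ along an auxiliary sequence, used only in the analysis:

$$\tilde Z_0=Z^*,\qquad\tilde Z_{t+1}=(1-\alpha_t)\tilde Z_t+\alpha_tZ_t.$$

Omitting the index $t$, define $E=VU-\tilde Z$, $\varepsilon=\|E\|_{\rm nuc}$, $N=1+\|U\|$, and

$$\mathcal M\triangleq F(\tilde Z)+G(\theta)-\mathcal F^*+2N\varepsilon+10\varepsilon^2,$$

$$B\triangleq F(\tilde Z)-F(Z)+\langle Y,\tilde Z-Z\rangle\ge0,\qquad\mathcal D\triangleq B+\tfrac14\delta^2+N\varepsilon+\varepsilon^2.$$

A subscript $+$ denotes the next iterate.

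**Lemma 6.** *The next iterate lies in the domain, and $\mathcal M_+\le\mathcal M-\alpha\mathcal D$.*

*Proof.* By (11), $\alpha(N+\delta)\le\frac15$, so S.1 and S.2 apply to the step $\alpha d$. Since $\tilde Z-Z=-E-DP(\theta)d$, convexity and (8) give

$$F(\tilde Z_+)-F(\tilde Z)\le\alpha\big(F(Z)-F(\tilde Z)\big)=-\alpha\big(B+\langle Y,E\rangle+\langle\nabla G,d\rangle+\delta^2\big).$$

By S.2, $G(\theta_+)-G(\theta)\le\alpha\langle\nabla G,d\rangle+\frac15\alpha\delta^2$. By (12), $|\langle Y,E\rangle|\le(N+\delta)\varepsilon$.

Bilinearity gives the exact identity $E_+=(1-\alpha)E+\alpha^2d_Vd_U$. Hence

$$\varepsilon_+\le(1-\alpha)\varepsilon+\tfrac12\alpha^2\delta^2,\qquad N_+\le N+\alpha\delta.$$

Using $\alpha(N+\delta)\le\frac15$ and convexity of the square, we obtain

$$N_+\varepsilon_+-N\varepsilon\le\alpha\big(-N\varepsilon+\delta\varepsilon+\tfrac1{10}\delta^2\big),\qquad\varepsilon_+^2-\varepsilon^2\le\alpha\big(-\varepsilon^2+\tfrac1{100}\delta^2\big).$$

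Adding these estimates gives

$$\mathcal M_+-\mathcal M\le\alpha\big(-B-\tfrac12\delta^2-N\varepsilon+3\delta\varepsilon-10\varepsilon^2\big).$$

The claim follows from $3\delta\varepsilon\le\frac14\delta^2+9\varepsilon^2$. ∎

**Proof of Theorem 2.** We first show that $\mathcal M$ controls the distance to $\theta^*$. Convexity of $F$ and Lemma 5, applied at $\theta^*$ with $\delta=0$, give

$$F(\tilde Z)+G(\theta)-\mathcal F^*\ge\Lambda_{Y^*}(\theta)-\Lambda_{Y^*}(\theta^*)+\langle Y^*,E\rangle\ge\frac{\|\theta-\theta^*\|^2}{12\|\theta^*\|^2}-\varepsilon.$$

Here we used $\|Y^*\|_{\rm op}<1$ from Lemma 4. The inequality holds for any $\theta$ in the domain and any $\tilde Z$. Taking $\tilde Z=VU$ proves uniqueness of the minimizer. Since $\|\theta^*\|^2\le4\Gamma$, it also gives

$$\mathcal M\ge\frac{\|\theta-\theta^*\|^2}{48\,\Gamma}.\tag{13}$$

Next we prove a contraction. Let $\Omega=(\Gamma+\mathcal M)^{1/2}\ge1$. Since $F\ge0$, both $G(\theta)$ and $G(\theta^*)$ are at most $\Omega^2$. By (11), $\|\theta\|,\|\theta^*\|\le2\Omega$ and $\eta\le3\Omega$.

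Suppose that $\delta\le\frac12$. Then $\alpha\ge1/(40\Omega)$. The definition of $B$ and the subgradient inequality at $Z$ give

$$F(\tilde Z)+G(\theta)-\mathcal F^*\le B+\langle Y,E\rangle+\Lambda_Y(\theta)-\Lambda_Y(\theta^*).$$

By Lemma 4, $\langle Y,E\rangle\le2N\varepsilon$. By Lemma 5 with $h=\theta^*-\theta$,

$$\Lambda_Y(\theta)-\Lambda_Y(\theta^*)\le\big(3\|\theta\|^2+\|h\|^2+1\big)\delta^2\le29\,\Omega^2\delta^2.$$

Hence

$$\mathcal M\le B+4N\varepsilon+10\varepsilon^2+29\Omega^2\delta^2\le116\,\Omega^2\mathcal D.$$

Suppose instead that $\delta>\frac12$. For fixed $\eta$, the product $\alpha\delta^2$ increases with $\delta$. Therefore

$$\alpha\mathcal D\ge\tfrac14\alpha\delta^2\ge\frac1{640\,\Omega}\ge\frac{\mathcal M}{640\,\Omega^3}.$$

In both cases, Lemma 6 yields

$$\mathcal M_{t+1}\le\Big(1-\frac1{5000\,(\Gamma+\mathcal M_t)^{3/2}}\Big)\mathcal M_t.\tag{14}$$

Initially, $\varepsilon\le\frac12(\|\theta_0\|^2+\|\theta^*\|^2)\le2\Gamma$ and $N\le3\Gamma$, so $\mathcal M_0\le53\Gamma^2$. By (14), halving $\mathcal M$ takes $O((\Gamma+\mathcal M)^{3/2})$ steps. Summing a geometric series, we reach $\mathcal M\le\Gamma$ in $O(\Gamma^3)$ steps. Each further halving takes $O(\Gamma^{3/2})$ steps. Together with (13), this proves Q.1.

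For Q.2, evaluate (12) at $\theta^*$, where $d=0$, and drop the stars on $V$, $U$ and $Y$. Eliminating $U$ gives $V\Xi^\top=(I-YY^\top)^{-1}W$. If $Wa=wa$ with $\|a\|=1$, then

$$1+\frac1w=a^\top Sa=w\,a^\top(I-YY^\top)^{-1}a\ge w.$$

Thus $W\preceq2I$. Taking inner products of the identities (12) with $U$ and $V$ gives

$$\tfrac12\|\theta^*\|^2-\langle Y,Z^*\rangle=\tfrac12\operatorname{tr}(WS)=\tfrac12(r+\operatorname{tr}W)\le\tfrac32r.$$

Since $\|Y\|_{\rm op}\le1$, every $Z'$ satisfies

$$F(Z')+\|Z'\|_{\rm nuc}\ge F(Z')+\langle Y,Z'\rangle\ge F(Z^*)+\langle Y,Z^*\rangle.$$

Combining the last two displays and multiplying by $\mu$ proves Q.2.

For Q.3, let $Z'$ minimize $F+\|\cdot\|_{\rm nuc}$, and put $T=(Z'Z'^\top)^{1/4}$. The weights

$$V=(T+2I)\Xi,\qquad U=\Xi^\top(T+2I)^{-1}Z'$$

satisfy $VU=Z'$, $\|V\|^2\le2\|Z'\|_{\rm nuc}+8r$ and $\|U\|^2\le\|Z'\|_{\rm nuc}$. Their barrier term is $-\log\det(T+I)\le0$. Hence $\mathcal F^*\le\frac32\bar{\mathcal L}^*/\mu+4r$. Finally, $G(2\Xi,0)=2r$, which gives the stated bound on $\Gamma$. ∎
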